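# Inference for location mixtures without symmetry: a tail threshold for identifiability and estimation

Claude

*Autonomous unpublished manuscript*

Finite mixtures of translates of an unknown distribution $F$ on $\mathbb R^d$ are usually made identifiable by assuming that $F$ is symmetric. We show that light tails can replace symmetry, and we determine how light they must be. For any dimension, number of components and set of locations, we define an index $\beta$ from the mixing distribution and the exponential moments of $F$. For every $F$ with regular exponential tails and almost every weight vector, the weights and relative locations are locally identifiable if $\beta<1$ and are not if $\beta>1$. In the first case the local minimax rate has exponent $\min(1/2,1-\beta)$. Among components whose Laplace transforms have non-recurrent zeros, identifiability is global if all exponential moments are finite, or if $\beta<1$, the locations are rationally independent and their number is known. A minimum distance method attains the optimal exponent and gives confidence sets that are valid for every $F$ and every sample size. When $\beta<1/2$, a refinement of it is asymptotically normal.

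Keywords and phrases: Exponential sums, Identifiability, Minimax rate, Minimum distance, Semiparametric mixtures.

## 1. INTRODUCTION

Finite mixtures are the standard description of data drawn from several unlabeled populations [15]. Their conclusions can depend heavily on the parametric family chosen for the components, and much effort has gone into models that leave this family unspecified; see [21] for a review.

Such models need a source of identification. One source is conditional independence of the coordinates [1, 11]. Another is available in the location mixture

$$G(x)=\sum_{j=1}^m\lambda_jF(x-\mu_j),\qquad x\in\mathbb R^d, \tag{1}$$

where the unknown $F$ may be assumed symmetric. For $d=1$, [3] and [13] proved identifiability of two symmetric components with unequal weights, [13] also treated $m=3$, and [4] developed Fourier estimators. Ge, Guo, Wang and Zhang [9] extended the two-component theory to $d\ge2$. They pointed out that symmetry is merely sufficient, asked for a necessary and sufficient condition, and left $m\ge3$ open. Other work has removed symmetry by adding structure elsewhere: [8] requires serially dependent labels, and [7] requires $F$ to have two independent blocks of coordinates.

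In this article the observations are independent and the shape of $F$ is free. The idea is easiest to see for $m=2$ and $d=1$. Whatever $F$ may be, an observation $X$ from (1) satisfies

$$Ee^{zX}=0\quad\text{at}\quad z=\frac{\log(\lambda_1/\lambda_2)+i\pi}{\mu_2-\mu_1},$$

provided that the expectation exists. This one complex number encodes the weights and the shift. Suppose that $e^{zX}$ has moments up to order $1/\beta$. The equation is then meaningful for $\beta<1$, and its sample version has finite variance for $\beta<1/2$.

We define such an index $\beta$ for every mixture (1) and prove that both thresholds belong to the problem, whatever method is used. For every $F$ with regular exponential tails, all locations and almost all weights, the picture is as follows.

| Index | Locally identifiable | Local minimax rate |
|---|---|---|
| $\beta<1/2$ | yes | $n^{-1/2}$ |
| $1/2\le\beta<1$ | yes | $n^{-(1-\beta)}$, up to arbitrarily small powers of $n$ |
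| $\beta>1$ | no | no consistent estimator |

Apart from the boundary $\beta=1$, this is a necessary and sufficient condition for local identifiability in that class, for all $m$ and $d$. We also prove global results under a condition that prevents $F$ from being a detectable location mixture itself.

Zeros of transforms have long been used in related problems. Echoes are detected from their periodic trace in a spectrum [2], zeros are used for blind deconvolution of images [5, 14], and the identifiability proofs in [7, 8] rest on Hadamard's theorem. Our Lemma A.3 is a version for tubes of Ritt's theorem on quotients of exponential sums [18]. The link between their zeros and the polygon inequality is in [16]. The rate $n^{-(1-\beta)}$ is that of estimating a mean with $1/\beta$ moments [6]. To our knowledge, the threshold, the minimax theory and the distribution-free inference for (1) are new.

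Section 2 defines the index and gives the identifiability theorem. Section 3 constructs the estimator and states its properties. Section 4 contains examples, and Section 5 discusses what remains open. The proofs are in Appendices A to D.

## 2. MODEL AND IDENTIFIABILITY

Let $d\ge1$, $m\ge2$ and $\theta=(\lambda,\mu_1,\dots,\mu_m)$, where the weights are positive with sum one and the locations are distinct. A common shift can be absorbed in $F$, so we impose $\sum_j\mu_j=0$. Parameters are always compared up to relabeling. With $P_\theta=\sum_j\lambda_j\delta_{\mu_j}$, model (1) reads $G=P_\theta*F$.

The locations are *rationally independent* if the vectors $\mu_j-\mu_m$, $j<m$, are linearly independent over $\mathbb Q$. This holds for almost all locations, and always when $m=2$.

Write $M_\nu(z)=\int e^{z^\top x}\nu(dx)$ for the Laplace transform of a measure $\nu$, and $M_\theta$ for that of $P_\theta$. Put

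$$\Omega=\operatorname{int}\{u\in\mathbb R^d:M_F(u)<\infty\},\qquad h(x)=\sup_{u\in\Omega}u^\top x .$$

We assume $\Omega\neq\emptyset$ unless stated otherwise. This set is convex and its closure contains $0$, so $b\Omega$ increases with $b>0$. It is the same for $F$ and $G$. For an open convex set $O$, let $\mathcal T(O)=O+i\mathbb R^d$ be the tube over $O$. Then

$$M_G(z)=M_\theta(z)M_F(z),\qquad z\in\mathcal T(\Omega). \tag{2}$$

For $\alpha\in\mathbb C^m$ put $M_\alpha(z)=\sum_j\alpha_je^{z^\top\mu_j}$, and consider the linear space

$$\mathcal A(O)=\{\alpha\in\mathbb C^m:\ M_\alpha/M_\theta\text{ is holomorphic on }\mathcal T(O)\}.$$

Here and below, a quotient is called holomorphic if its singularities are removable. We say that $O$ *resolves* $\theta$ if $\mathcal A(O)=\mathbb C\lambda$. This means that, given the locations, the zeros of $M_\theta$ in the tube determine the weights. The *index* of the mixture is

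$$\beta=\beta(\theta,F)=\inf\{b>0:\ b\Omega\text{ resolves }\theta\}\in[0,\infty]. \tag{3}$$

It depends on $F$ only through $\Omega$, and it is usually easy to compute.

**Proposition 2.1.** *(i) If $\Omega=\mathbb R^d$, then $\beta=0$ for every $\theta$.*

*(ii) Let the locations be rationally independent. Then $O$ resolves $\theta$ if and only if it contains a point $u$ at which none of the numbers $\lambda_je^{u^\top\mu_j}$ exceeds the sum of the others. In particular, for $m=2$ and $\lambda_1>\lambda_2$,*

$$\beta=\frac{\log(\lambda_1/\lambda_2)}{h(\mu_2-\mu_1)}. \tag{4}$$

We need three conditions, each for a different purpose.

*Aperiodicity.* A global result must restrict $F$, because $P*(Q*H)=Q*(P*H)$. We call $F$ *aperiodic* if, for every compact $K\subset\Omega$ and every $R>0$, there is $\tau\in\mathbb R^d$ such that

$$M_F(u+it)\ne0\qquad\text{for }u\in K,\ \|t-\tau\|\le R .$$

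Every infinitely divisible law with $\Omega\neq\emptyset$ is aperiodic, since its transform has no zeros in $\mathcal T(\Omega)$ [19, Theorem 25.17]. So is every finite normal mixture with pairwise distinct covariance matrices, because one term dominates when $\tau\to\infty$ in a generic direction. Aperiodic densities are therefore dense in $L^1$.

*Nondegeneracy.* Local results need less. The pair $(\theta,F)$ is *nondegenerate* if $F$ is aperiodic, or if the zero sets of $M_F$ and $M_\theta$ in $\mathcal T(\Omega)$ share no irreducible component. For $d=1$ the second alternative says that there is no common zero. It holds for every $F$, all locations and almost all weights. Indeed, choose one point on each of the countably many components of $\{M_F=0\}$. At each of these points, $M_\theta$ is a nonzero linear form in $\lambda$.

*Regularity.* Negative results require that the tails are really as heavy as $\Omega$ indicates. We call $F$ *regular* if $\Omega$ is bounded and contains $0$, and $F$ has a positive density $f$ such that, for every $\eta>0$,

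$$f(x-y)\le C_\eta\,e^{(1+\eta)h(y)}f(x)\qquad\text{for all }x,y. \tag{5}$$

For a given bounded open convex $\Omega\ni0$, this covers every density lying between two constant multiples of $(1+\|x\|)^ce^{-h(x)}$, with $c\in\mathbb R$. The logistic, univariate asymmetric Laplace and normal inverse Gaussian laws are examples.

**Theorem 2.2.** *Let $G=P_\theta*F$.*

*(i) Suppose that $\beta<1$ and $(\theta,F)$ is nondegenerate. Then $\theta$ has a neighborhood in which no $\theta'\neq\theta$ satisfies $G=P_{\theta'}*F'$ for any distribution $F'$.*

*(ii) Suppose that $G=P_{\theta'}*F'$, where $F$ and $F'$ are aperiodic and $\theta'$ has $m'\geq1$ components. Then $(\theta',F')=(\theta,F)$ in each of the following cases:*

* *(a) $\Omega=\mathbb R^d$;*
* *(b) $\beta(\theta,F)<1$, the locations of $\theta$ are rationally independent, and $m'\le m$.*

*(iii) Suppose that $F$ is regular and $\beta>1$. Then there is a nonzero $\alpha\in\mathbb R^m$ such that, for all small $\epsilon$,*

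$$G=P_{\theta_\epsilon}*F_\epsilon,\qquad\theta_\epsilon=(\lambda+\epsilon\alpha,\mu_1,\dots,\mu_m),$$

*where the density of $F_\epsilon$ satisfies $\sup|f_\epsilon/f-1|=O(|\epsilon|)$. If $F$ is aperiodic, so is $F_\epsilon$.*

*(iv) The representations in (iii) also exist if $\max_j\lambda_j>1/2$ and $F$ has a heavy-tailed positive density, in the sense that $f(x-y)\le C_\eta e^{\eta\|y\|}f(x)$ for every $\eta>0$. (Here $\Omega=\emptyset$.)*

Part (ii)(a) has no exceptional weights or locations, and it identifies $m$. When $M_F$ and $M_{F'}$ have no zeros at all, it reduces to the classical argument from Hadamard's theorem. Appendix A proves Proposition 2.1 and Theorem 2.2.

## 3. ESTIMATION PROCEDURE

### 3.1 Tilted distance estimator

Let $X_1,\dots,X_n$ be a sample from $G$, with empirical distribution $G_n$. Let $\Theta$ be a compact set of parameters, on which $\|\mu_j\|\le L$ for all $j$.

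The E-distance used in [9] is a kernel distance [20] that compares transforms on $i\mathbb R^d$. We compare them on tubes. Enumerate as $B_1,B_2,\dots$ the convex polytopes with rational vertices and nonempty interior. For such a polytope $B$, with interior $B^\circ$, let $\mathcal H_B$ be the Hilbert space of holomorphic functions on $\mathcal T(B^\circ)$ with norm

$$\|\Psi\|_B^2=\int_B\int_{\mathbb R^d}|\Psi(u+it)|^2\varphi(t)\,dt\,du,$$

where $\varphi$ is the standard normal density. By the mean value property, convergence in this norm implies locally uniform convergence. For a real signed measure we write $\|\nu\|_B=\|M_\nu\|_B$, so that

$$\|\nu\|_B^2=\iint\kappa_B(x,y)\,\nu(dx)\nu(dy),\qquad\kappa_B(x,y)=e^{-\|x-y\|^2/2}\int_Be^{u^\top(x+y)}du .$$

Define

$$\mathcal D_{n,B}(\theta)=\inf_{F'}\|G_n-P_\theta*F'\|_B,$$

where $F'$ ranges over the finitely supported distributions. We standardize this distance by

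$$V_{n,B}=\frac1n\Big\{\sum_{i=1}^n\xi_B(X_i)^2\Big\}^{1/2},\qquad\xi_B(x)^2=\sup_{\|y\|\le2L}\kappa_B(x+y,x+y),$$

and combine the polytopes in the statistic

$$S_n(\theta)=\sup_{k\ge1}\frac{\mathcal D_{n,B_k}(\theta)}{2^kV_{n,B_k}}. \tag{6}$$

**Theorem 3.1.** *For every $\theta\in\Theta$, every distribution $F$ (including those with $\Omega=\emptyset$), every $n$ and every $x>0$,*

$$\Pr\nolimits_{\theta,F}\{S_n(\theta)>x\}\le x^{-2}.$$

Thus $\mathcal C_n(x)=\{\theta\in\Theta:S_n(\theta)\le x\}$ has coverage at least $1-x^{-2}$, whether or not the model is identifiable.

A convolution factor of $P_\theta$ may fit as well as $P_\theta$ itself. The point estimator therefore favors the widest configuration that fits. Put

$$W(\theta)=\sum_{l=1}^d\big(\max_j\mu_{jl}-\min_j\mu_{jl}\big).$$

We define $\hat\theta_n$ as any point of $\Theta$ at which

$$S_n(\theta)-W(\theta)\log n \tag{7}$$

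is within $1$ of its infimum. Probabilities are read as outer probabilities where necessary.

### 3.2 Asymptotic properties

Fix $(\theta_0,F_0)$, and let $\Omega$ and $\beta$ refer to this pair. For small $\rho>0$ set

$$\mathcal N_\rho=\{(\theta,F):\ \|\theta-\theta_0\|\le\rho,\ \ (1-\rho)F_0\le F\le(1+\rho)F_0\}.$$

We consider three kinds of parameter set, each with $\theta_0$ in its interior. The first is local and the other two are global.

* **C1.** $\Theta=\{\theta:\|\theta-\theta_0\|\le\rho\}$.
* **C2.** $F_0$ is aperiodic and $\Omega=\mathbb R^d$. The set $\Theta$ is any finite union of compact sets, which may have different numbers of components.
* **C3.** $F_0$ is aperiodic and the locations of $\theta_0$ are rationally independent. The set $\Theta$ is any compact set of $m$-component parameters on which $\beta(\cdot,F_0)<1$.

Parameters with different numbers of components are regarded as infinitely far apart.

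**Theorem 3.2.** *Let $(\theta_0,F_0)$ be nondegenerate, and let $b\in[1/2,1)$ satisfy $b>\beta$. Under C1, C2 or C3, for all sufficiently small $\rho$,*

$$\|\hat\theta_n-\theta\|=O_p(n^{-(1-b)})\qquad\text{uniformly over }(\theta,F)\in\mathcal N_\rho .$$

*For fixed $x$, the same bound holds for the diameter of $\mathcal C_n(x)\cap\{\theta':\|\theta'-\theta_0\|\le\rho\}$.*

The criterion (7) does not involve $b$. Under C2 the theorem gives the rate $n^{-1/2}$ and consistent selection of the number of components. The next result shows that the exponent cannot be improved. Its infima are over all estimators.

**Theorem 3.3.** *Let $\rho>0$.*

*(i) For every $F_0$ there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\sup_{\mathcal N_\rho}\Pr\{\|\tilde\theta_n-\theta\|\ge cn^{-1/2}\}\ge1/4 .$$

*(ii) If $F_0$ is regular and $0<b<\min(\beta,1)$, then*

$$\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\sup_{\mathcal N_\rho}\Pr\{\|\tilde\theta_n-\theta\|\ge\tfrac12n^{-(1-b)}\}\ge1/2 .$$

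*Both bounds hold even if the locations are known.*

Consider a nondegenerate pair with regular $F_0$ and $\beta<1$, and put $\gamma=\min(1/2,1-\beta)$. By Theorems 3.2 and 3.3, for every $\eta>0$ and all small $\rho$, the minimax rate over $\mathcal N_\rho$ lies between $n^{-\gamma-\eta}$ and $n^{-\gamma+\eta}$. It is exactly $n^{-1/2}$ if $\beta<1/2$. This is the meaning of the table in Section 1.

When $\beta<1/2$, a second step gives a normal limit. Fix a polytope $B\subset\frac12\Omega$ whose interior resolves $\theta_0$. Appendix B shows that one exists; if $\Omega=\mathbb R^d$, any sufficiently large cube centered at $0$ will do.

Enumerate the triples $(z_k,y_k,j_k)$ in which $z_k,y_k\in(\mathbb Q+i\mathbb Q)^d$, $j_k\ge0$ is an integer, and the disc $\{z_k+\zeta y_k:|\zeta|\le1\}$ lies in $\mathcal T(B^\circ)$. Let $\Gamma_k$ be the boundary circle of this disc, and put $\omega_k(\theta)=\min_{\Gamma_k}|M_\theta|^2$. Choose $c_k>0$ so that $c_k\sup_{\Gamma_k}|\Psi|\le2^{-k}\|\Psi\|_B$ for all $\Psi\in\mathcal H_B$. Define $\Lambda_\theta:\mathcal H_B\to\ell^2$ by

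$$(\Lambda_\theta\Psi)_k=c_k\,\omega_k(\theta)\oint_{|\zeta|=1}\frac{\Psi}{M_\theta}(z_k+\zeta y_k)\,\zeta^{j_k}\,d\zeta, \tag{8}$$

with value zero when $\omega_k(\theta)=0$. Let $\check\theta_n$ minimize the V-statistic $\|\Lambda_\theta M_{G_n}\|^2$ over $\|\theta-\hat\theta_n\|\le n^{-1/4}$.

For a tangent vector $v=(\dot\lambda,\dot\mu_1,\dots,\dot\mu_m)$, so that $\sum_j\dot\lambda_j=0$ and $\sum_j\dot\mu_j=0$, the derivative of $M_\theta$ in the direction $v$ is

$$\dot M_v(z)=\sum_j(\dot\lambda_j+\lambda_jz^\top\dot\mu_j)e^{z^\top\mu_j}. \tag{9}$$

At $\theta_0$, put $Jv=\Lambda_{\theta_0}(\dot M_vM_{F_0})$. Let $J^*$ be the adjoint of $J$ for the real inner product of $\ell^2$.

**Theorem 3.4.** *Under the conditions of Theorem 3.2 with $\beta<b=1/2$, the map $J$ is injective. For samples from $(\theta_0,F_0)$,*

$$\sqrt n(\check\theta_n-\theta_0)\to N\big(0,E\{\psi(X)\psi(X)^\top\}\big)\quad\text{in distribution},$$

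*where $\psi(x)=(J^*J)^{-1}J^*\Lambda_{\theta_0}M_{\delta_x}$.*

## 4. EXAMPLES

### 4.1 Two components

The simulations in [9] use weights $0.3$ and $0.7$ with bivariate normal or $t_3$ components. These designs fall on opposite sides of the threshold. In the normal design $\beta=0$, and the weights and the shift can be estimated at rate $n^{-1/2}$ without using symmetry. In the $t_3$ design, Theorem 2.2(iv) shows that the weights are not identifiable once symmetry is dropped, even if both locations are known.

Exponential tails display all three regimes. Let $d=1$, let $F$ be asymmetric Laplace with right tail proportional to $e^{-x}$, and place the component of weight $0.3$ at distance $a$ to the right of the other. By (4), $\beta=\log(7/3)/a$. The model is not identifiable for $a<\log(7/3)\approx0.85$. The rate is parametric for $a>2\log(7/3)\approx1.69$. Between these values its exponent is $1-\log(7/3)/a$.

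### 4.2 Equally spaced locations

Take weights $(4,4,1)/9$ at $-1,0,1$, and let $\Omega=(-s,s)$. Then $M_\theta(z)=e^{-z}(2+e^z)^2/9$. An interval resolves $\theta$ exactly when it contains $\log2$, so $\beta=(\log2)/s$. No weight exceeds $1/2$, yet a regular $F$ with $s<\log2$ gives a non-identifiable mixture. Hence the rule in Proposition 2.1(ii) does not extend to all locations, and the general definition (3) is needed.

## 5. DISCUSSION

For components with regular exponential tails, the need for a shape restriction in (1) is decided by a comparison between the tails and the mixing distribution. With two components the rule is simple. Far in the tail, one step from the larger component toward the smaller divides the density by about $\exp\{h(\mu_2-\mu_1)\}$ on average. Identifiability sets in when this factor exceeds the odds $\lambda_1/\lambda_2$, and the parametric rate sets in when it exceeds their square.

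Several questions remain. At $\beta=1$, Theorem 3.3 excludes every polynomial rate, but we do not decide identifiability. For $1/2\le\beta<1$ we obtain the exponent and not the logarithmic factors. For rationally dependent locations and $\Omega\neq\mathbb R^d$, our positive results are only local. Condition C3 requires some prior knowledge of the tail decay.

Finally, the estimators were designed to establish what is possible. We make no claim about their computational cost or efficiency, and their constants may be large when the components overlap strongly.

## APPENDIX A. IDENTIFIABILITY PROOF

We use standard facts on analytic sets, removable singularities and Laurent series in several variables [10, 17]. Convergence of holomorphic functions is always locally uniform.

**Lemma A.1.** *Let $D\subset\mathbb C^d$ be open and connected. Let $g_n$ and $\Phi_n$ be holomorphic on open sets that eventually contain each compact subset of $D$. If $g_n\to g\not\equiv0$ and $g_n\Phi_n\to\Psi$ on $D$, then $\Psi/g$ is holomorphic on $D$.*

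*Proof.* Given $z_0\in D$, choose a disc $\{z_0+\zeta y:|\zeta|\le1\}\subset D$ on whose boundary circle $g$ has no zero. The functions $\Phi_n$ are eventually uniformly bounded near that circle. The maximum principle on parallel discs then bounds them near $z_0$. By Montel's theorem a subsequence converges to a holomorphic $\Phi$, and $g\Phi=\Psi$. □

**Lemma A.2.** *Let $O\subset\Omega$ be nonempty, open and convex.*

*(i) Let $F$ be aperiodic, and let $A$ and $Q\neq0$ be finitely supported measures. If $M_AM_F/M_Q$ is holomorphic on $\mathcal T(O)$, then so is $M_A/M_Q$.*

*(ii) Let $(\theta,F)$ be nondegenerate, and let $O$ resolve $\theta$. If $\dot M_vM_F/M_\theta$ is holomorphic on $\mathcal T(O)$, then $v=0$.*

*Proof.* Call a sequence $\tau_n\in\mathbb R^d$ *recurrent* if $e^{i\tau_n^\top x}\to1$ for each of the finitely many atoms $x$ involved. By Bohr's theorem on almost periods, for each $n$ there is $R_n$ such that every ball of radius $R_n$ contains a point $\tau$ with $|e^{i\tau^\top x}-1|<1/n$ for all these atoms.

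Let $F$ be aperiodic. Apply the definition with $R=n+R_n$ and with compact sets exhausting $\Omega$. This gives a recurrent sequence such that $M_F(\cdot+i\tau_n)$ is eventually free of zeros on each compact subset of $\mathcal T(\Omega)$.

(i) The quotients $(M_A/M_Q)(\cdot+i\tau_n)$ are holomorphic on sets exhausting $\mathcal T(O)$. Their numerators and denominators tend to $M_A$ and $M_Q$. Lemma A.1 applies.

(ii) Suppose first that $M_F$ and $M_\theta$ share no component of zeros. Then $\dot M_v/M_\theta$ is holomorphic off an analytic set of codimension at least two, and hence on all of $\mathcal T(O)$. We may then replace $F$ by $\delta_0$. So in either case we may assume that $F$ is aperiodic.

Let $H=\{\alpha\in\mathbb C^m:\sum_j\alpha_j=0\}$, so that $H\cap\mathcal A(O)=\{0\}$. For a tuple $\mathbf a=(\alpha^0,\dots,\alpha^d)\in H^{d+1}$ put

$$N_{\mathbf a}(z)=M_{\alpha^0}(z)+\sum_{l=1}^dz_lM_{\alpha^l}(z).$$

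With $\bar\mu=\sum_j\lambda_j\dot\mu_j$, we have $\dot M_v-(z^\top\bar\mu)M_\theta=N_{\mathbf a}$, where $\alpha^0=\dot\lambda$ and $\alpha^l_j=\lambda_j(\dot\mu_{jl}-\bar\mu_l)$. Suppose $v\ne0$. Then $\mathbf a\ne0$, because $\sum_j\dot\mu_j=0$.

The function $N_{\mathbf a}(\cdot+i\tau_n)$ has the coefficients of the nonzero tuple

$$\mathbf a_n=\Big(\alpha^0+i\sum_l\tau_{nl}\alpha^l,\ \alpha^1,\dots,\alpha^d\Big)\in H^{d+1},$$

multiplied by the factors $e^{i\tau_n^\top\mu_j}$, which tend to $1$. Along a subsequence, $\mathbf a_n/\|\mathbf a_n\|$ converges to a nonzero tuple $\mathbf a_*=(\alpha_*^0,\dots,\alpha_*^d)\in H^{d+1}$. As in (i), Lemma A.1 shows that $N_{\mathbf a_*}/M_\theta$ is holomorphic on $\mathcal T(O)$.

Fix $l\ge1$, and choose a new recurrent sequence such that $\|\tau_n\|\to\infty$ and $\tau_n/\|\tau_n\|$ tends to the $l$th unit vector. Then

$$N_{\mathbf a_*}(\cdot+i\tau_n)/(i\|\tau_n\|)\to M_{\alpha_*^l}.$$

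Lemma A.1 gives $\alpha_*^l\in H\cap\mathcal A(O)$, so $\alpha_*^l=0$. It follows that $N_{\mathbf a_*}=M_{\alpha^0_*}$, and so $\alpha_*^0=0$ as well. This is a contradiction. □

Now let $A$ and $Q$ be nonzero finitely supported complex measures. Let $\gamma_1,\dots,\gamma_r$ be a $\mathbb Z$-basis of the group generated by their atoms, and put

$$\iota(z)=(e^{z^\top\gamma_1},\dots,e^{z^\top\gamma_r}),\qquad\mathbb T_u=\{w\in\mathbb C^r:|w_k|=e^{u^\top\gamma_k}\text{ for all }k\}.$$

By Kronecker's theorem [12, Chapter 23], $\iota(u+i\mathbb R^d)$ is dense in $\mathbb T_u$. We have $M_A=a\circ\iota$ and $M_Q=q\circ\iota$ for Laurent polynomials $a$ and $q$. Write $a/q=a_1/q_1$ in lowest terms.

**Lemma A.3.** *Let $O$ be nonempty, open and convex, and let $M_A/M_Q$ be holomorphic on $\mathcal T(O)$. Then $q_1$ has no zero on $\mathbb T_u$ for any $u\in O$. Moreover, $A=Q*U$ for a discrete measure $U$ with $\int e^{u^\top x}d|U|<\infty$ for all $u\in O$. If $O=\mathbb R^d$, then $U$ is finitely supported.*

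*Proof.* The hypothesis implies that every zero of $q_1\circ\iota$ in $\mathcal T(O)$ is a zero of $a_1\circ\iota$. Suppose that $q_1(w^0)=0$ with $w^0\in\mathbb T_u$ and $u\in O$.

Choose $y\in\mathbb R^d$ such that the numbers $y^\top\gamma_k$ are linearly independent over $\mathbb Q$. With products taken coordinatewise, $\zeta\mapsto q_1(w^0\iota(\zeta y))$ is a nonzero exponential sum that vanishes at $0$. Take a closed disc $\Delta$ about $0$ with no zero on its boundary, so small that $u+(\operatorname{Re}\zeta)y\in O$ for $\zeta\in\Delta$.

For $w$ in a small ball $N\subset\mathbb C^r$ about $w^0$, the function $q_1(w\iota(\zeta y))$ has a constant positive number of zeros $\zeta_j(w)$ in $\Delta$, counted with multiplicity. The product

$$R(w)=\prod_ja_1\big(w\,\iota(\zeta_j(w)y)\big)$$

is holomorphic on $N$, since the power sums of its factors are contour integrals over $\partial\Delta$. It vanishes at all points $\iota(u+it)\in N$, and hence on $N\cap\mathbb T_u$. In logarithmic coordinates this is an open piece of a translate of $i\mathbb R^r$, so $R\equiv0$.

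Thus $N$ lies in the image of $\{a_1=q_1=0\}\times\Delta$ under $(w,\zeta)\mapsto w\iota(-\zeta y)$. Since $a_1$ and $q_1$ are coprime, their common zero set is empty or has complex dimension at most $r-2$. The image therefore has Lebesgue measure zero, which is a contradiction.

The union of all tori $\{|w_k|=s_k,\ k\le r\}$, $s_k>0$, on which $q_1$ has no zero is an open Reinhardt set. One of its connected components contains every $\mathbb T_u$ with $u\in O$. On that component $a_1/q_1$ has an absolutely convergent Laurent series. Placing the coefficient of $w_1^{n_1}\cdots w_r^{n_r}$ at $\sum_kn_k\gamma_k$ defines $U$.

If $O=\mathbb R^d$, the exponential sum $q_1(\iota(\zeta y))$ has no zeros. By Hadamard's theorem it has a single term. So $q_1$ is a monomial and $U$ is finitely supported. □

*Proof of Proposition 2.1.* The ring of Laurent polynomials has no zero divisors. Hence the largest $l$th coordinates of the supports add under convolution of finitely supported measures, and so do the smallest.

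(i) Let $0\ne\alpha\in\mathcal A(\mathbb R^d)$ and $A=\sum_j\alpha_j\delta_{\mu_j}$. By Lemma A.3, $A=P_\theta*U$ with $U$ finitely supported. The support of $A$ lies in that of $P_\theta$, so the preceding remark forces $U$ to be a multiple of $\delta_0$.

(ii) If one term dominates at each $u\in O$, then $M_\theta$ has no zero in $\mathcal T(O)$, and $\mathcal A(O)=\mathbb C^m$. Suppose instead that no term dominates at some $u\in O$. Translate so that $\mu_m=0$, which does not change $\mathcal A(O)$, and take $\gamma_j=\mu_j$. Then $M_\theta=p\circ\iota$, where $p(w)=\lambda_m+\sum_{j<m}\lambda_jw_j$ is irreducible.

The numbers $\lambda_je^{u^\top\mu_j}$ are the side lengths of a possibly flat polygon, so $p$ has a zero on $\mathbb T_u$. For nonzero $\alpha\in\mathcal A(O)$, Lemma A.3 now shows that $p$ divides $\alpha_m+\sum_{j<m}\alpha_jw_j$. Hence $\alpha\in\mathbb C\lambda$.

For $m=2$ the condition on $u$ is $u^\top(\mu_2-\mu_1)=\log(\lambda_1/\lambda_2)$, which gives (4). □

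**Lemma A.4.** *Let $M_\theta/M_{\theta'}$ be holomorphic on $\mathcal T(\Omega)$. Suppose that either*

* *(a) $\Omega=\mathbb R^d$, or*
* *(b) the locations of $\theta$ are rationally independent, $\theta'$ has at most $m$ components, and $M_{\theta'}$ has a zero in $\mathcal T(\Omega)$.*

*Then $\theta'=\theta$ or $W(\theta')<W(\theta)$. In case (b) with $m\ge3$, we always have $\theta'=\theta$.*

*Proof.* (a) By Lemma A.3, $P_\theta=P_{\theta'}*U$ with $U$ finitely supported. Widths add under convolution, and $U$ has width zero only if it is a point mass. In that event the normalization gives $\theta'=\theta$.

(b) Let $m=2$, and put $e=\mu_2-\mu_1$ and $\ell=\log(\lambda_1/\lambda_2)$. The zeros of $M_\theta$ form the hyperplanes $z^\top e=\ell+i\pi k$ with $k$ odd. Since $M_{\theta'}$ has a zero, $\theta'$ has two components; define $e'$ and $\ell'$ likewise.

The hyperplane $z^\top e'=\ell'+i\pi$ meets the tube, so it must be one of the hyperplanes of $M_\theta$. This gives $e=ke'$ and $\ell=k\ell'$ for an odd integer $k$. Thus $W(\theta)=|k|W(\theta')$, and $|k|=1$ means that $\theta'=\theta$.

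Let $m\ge3$. We first note that a Laurent polynomial with $m$ terms and affinely independent exponents is irreducible. Divide it by a monomial so that its exponents are $0,n_1,\dots,n_{m-1}$, and extend the $n_j$ to a basis of $\mathbb Q^r$. For a suitable integer $s$, the vectors $n_j/s$ generate a lattice containing $\mathbb Z^r$. In the Laurent ring of that lattice the polynomial is $c_0+\sum_{j<m}c_jy_j^s$. It is irreducible there, because it defines a smooth hypersurface of $\mathbb P^{m-1}$ and $m-1\ge2$. It is therefore irreducible in the smaller ring.

Write $M_\theta=p\circ\iota$ and $M_{\theta'}=q\circ\iota$. By Lemma A.3 and the assumed zero of $M_{\theta'}$, the fraction $p/q$ is not in lowest terms. Since $p$ is irreducible, it divides $q$. Newton polytopes add under multiplication, so that of $q$ has dimension at least $m-1$. Hence $q$ has exactly $m$ terms, with affinely independent exponents, and is irreducible too. So $q$ is a monomial multiple of $p$, and $\theta'=\theta$. □

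**Lemma A.5.** *Let $F$ be regular and $0<b<\beta$. There are a real unit vector $\alpha$ with $\sum_j\alpha_j=0$, a constant $C$, and real signed measures $U_\epsilon$ for all small $\epsilon$, such that $\theta_\epsilon=(\lambda+\epsilon\alpha,\mu_1,\dots,\mu_m)$ satisfies*

$$P_{\theta_\epsilon}*(\delta_0+\epsilon U_\epsilon)=P_\theta,\qquad\int e^{bh}\,d|U_\epsilon|\le C. \tag{10}$$

*Proof.* Take $b<b'<\beta$. The space $\mathcal A(b'\Omega)$ strictly contains $\mathbb C\lambda$ and is closed under complex conjugation. It therefore contains a real unit vector $\alpha$ with sum zero. Lemma A.3 gives $\sum_j\alpha_j\delta_{\mu_j}=P_\theta*U$, and we may replace $U$ by its real part.

The compact set $b\overline\Omega$ lies in the convex hull of finitely many points $u_k\in b'\Omega$. Hence $e^{bh(x)}\le\sum_ke^{u_k^\top x}$, and $\int e^{bh}d|U|<\infty$. Since $h$ is nonnegative and subadditive, this integral defines a Banach algebra norm for convolution. For small $\epsilon$, the Neumann series gives $(\delta_0+\epsilon U)^{-1}=\delta_0+\epsilon U_\epsilon$, with $U_\epsilon$ bounded in that norm. Finally, $P_{\theta_\epsilon}=P_\theta*(\delta_0+\epsilon U)$. □

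*Proof of Theorem 2.2.* (i) Suppose that $G=P_{\theta_n}*F_n$ with $0<r_n=\|\theta_n-\theta\|\to0$. All the $F_n$ have the same $\Omega$. Along a subsequence, $(\theta-\theta_n)/r_n$ tends to a unit vector $v$, and (2) gives

$$M_{\theta_n}\frac{M_{F_n}-M_F}{r_n}=\frac{M_\theta-M_{\theta_n}}{r_n}M_F\to\dot M_vM_F .$$

Since $\Omega$ resolves $\theta$, Lemmas A.1 and A.2(ii) yield $v=0$, a contradiction.

(ii) By (2) and Lemma A.2(i), both $M_\theta/M_{\theta'}$ and its reciprocal are holomorphic on $\mathcal T(\Omega)$. In case (a), apply Lemma A.4 in both directions.

In case (b), $M_\theta$ has a zero in the tube because $\Omega$ resolves $\theta$, and so $M_{\theta'}$ has one as well. Lemma A.4 gives $\theta'=\theta$ directly if $m\ge3$, and by application in both directions if $m=2$. In both cases $M_F=M_{F'}$ on $\mathcal T(\Omega)$, so $F=F'$.

(iii) Apply Lemma A.5 with $1<b<\beta$, and put $f_\epsilon=f+\epsilon U_\epsilon*f$. By (5) and (10), $|U_\epsilon*f|\le C'f$. Thus $f_\epsilon>0$ for small $\epsilon$. Also $P_{\theta_\epsilon}*f_\epsilon=P_\theta*f$, which implies $\int f_\epsilon=1$. The transform of $\delta_0+\epsilon U_\epsilon$ is uniformly close to $1$ on $\mathcal T(\Omega)$, so $M_{F_\epsilon}$ and $M_F$ have the same zeros.

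(iv) For small $\eta>0$, the largest term of $M_\theta$ dominates on the tube over the ball of radius $2\eta$. Every $\alpha$ then gives a holomorphic quotient on that tube. Repeat the proofs of Lemma A.5 and of (iii) with $e^{\eta\|x\|}$ in place of $e^{bh(x)}$. □

## APPENDIX B. COVERAGE AND CONSISTENCY PROOFS

*Proof of Theorem 3.1.* Write $X_i=\mu_{I_i}+Z_i$, where the labels $I_i$ are independent of the errors $Z_i\sim F$. Let $\bar F_n$ be the empirical distribution of the errors. Given the errors, $M_{G_n}$ is an average of independent elements of $\mathcal H_B$, with mean $M_\theta M_{\bar F_n}$. Hence

$$E\big(\|G_n-P_\theta*\bar F_n\|_B^2\mid Z_1,\dots,Z_n\big)\le\frac1{n^2}\sum_{i,j}\lambda_j\kappa_B(Z_i+\mu_j,Z_i+\mu_j)=:s_B^2 .$$

Since $\|Z_i+\mu_j-X_i\|\le2L$, we always have $s_B\le V_{n,B}$. The conditional Markov inequality gives

$$\Pr\{\mathcal D_{n,B_k}(\theta)>2^kxV_{n,B_k}\}\le4^{-k}x^{-2}.$$

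Summing over $k$ completes the proof. □

*Proof of Theorem 3.2.* All stochastic orders below are uniform over $(\theta,F)\in\mathcal N_\rho$. Write $G=P_\theta*F$ and $G_0=P_{\theta_0}*F_0$.

*Step 1: sampling error.* Let $B\subset b\Omega$ be a polytope, where $1/2\le b<1$. We have $\xi_B(x)\le C\max_ue^{u^\top x}$, with $u$ ranging over the vertices of $B$. Each $u/b$ lies in $\Omega$, so $E\xi_B(X)^{1/b}$ is bounded on $\mathcal N_\rho$. Since $1<1/b\le2$,

$$EV_{n,B}\le n^{-1}E\Big\{\sum_i\xi_B(X_i)^{1/b}\Big\}^{b}\le Cn^{b-1}.$$

Symmetrization with independent random signs $\varepsilon_i$, followed by the conditional Cauchy–Schwarz inequality, gives

$$E\|G_n-G\|_B\le2E\Big\|n^{-1}\sum_i\varepsilon_i\delta_{X_i}\Big\|_B\le2EV_{n,B}\le2Cn^{b-1}. \tag{11}$$

*Step 2: stability.* Since $b>\beta$, the set $b\Omega$ resolves $\theta_0$. Exhaust it by the interiors of an increasing sequence of rational polytopes contained in it. The corresponding subspaces $\mathcal A$ of $\mathbb C^m$ decrease to $\mathcal A(b\Omega)$, and so they eventually equal it. Thus the interior of some $B=B_k\subset b\Omega$ resolves $\theta_0$.

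We claim that there are $c,\rho_1>0$ such that

$$\|P_{\theta'}*F'-P_\theta*F\|_B\ge c\|\theta'-\theta\| \tag{12}$$

whenever $(\theta,F)\in\mathcal N_{\rho_1}$, $\|\theta'-\theta_0\|\le\rho_1$ and $F'$ is finitely supported.

Otherwise there are $\theta_j,\theta_j'\to\theta_0$ and distributions $F_j,F_j'$, with $M_{F_j}\to M_{F_0}$, for which the left side is $o(r_j)$, where $r_j=\|\theta_j-\theta_j'\|>0$. Along a subsequence, $(\theta_j-\theta_j')/r_j$ tends to a unit vector $v$. On $\mathcal T(B^\circ)$,

$$M_{\theta_j'}\frac{M_{F_j'}-M_{F_j}}{r_j}=\frac{M_{\theta_j}-M_{\theta_j'}}{r_j}M_{F_j}+o(1)\to\dot M_vM_{F_0}.$$

Lemmas A.1 and A.2(ii) give $v=0$, which proves the claim.

*Step 3: the local rate.* Let $\rho\le\rho_1$. By (6) and (12), every $\theta'\in\Theta$ within $\rho_1$ of $\theta_0$ satisfies

$$c\|\theta'-\theta\|\le\|G_n-G\|_B+2^kV_{n,B}S_n(\theta'). \tag{13}$$

Together with Step 1, this proves the assertion about $\mathcal C_n(x)$. By the definition of $\hat\theta_n$ and Theorem 3.1,

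$$0\le S_n(\hat\theta_n)\le O_p(1)+\{W(\hat\theta_n)-W(\theta)\}\log n. \tag{14}$$

The function $W$ is Lipschitz. On the event $\|\hat\theta_n-\theta_0\|\le\rho_1$, (13) and (14) therefore give

$$c\|\hat\theta_n-\theta\|\le O_p(n^{b-1})+O_p(n^{b-1}\log n)\,\|\hat\theta_n-\theta\|.$$

This yields the stated rate on that event. Under C1 the event always occurs.

*Step 4: global localization.* Assume C2 or C3. We claim that there are a rational polytope $B'\subset\Omega$ and $c'>0$ such that every $\theta'\in\Theta$ at distance at least $\rho_1$ from $\theta_0$ satisfies

$$W(\theta')\le W(\theta_0)-c'\qquad\text{or}\qquad\inf_{F'}\|P_{\theta'}*F'-G_0\|_{B'}\ge c'. \tag{15}$$

If not, let $B'$ increase to $\Omega$ and let $c'\to0$. By compactness we obtain $\theta_j'\to\theta^*\ne\theta_0$ with $W(\theta^*)\ge W(\theta_0)$, and $M_{\theta_j'}M_{F_j'}\to M_{\theta_0}M_{F_0}$ on $\mathcal T(\Omega)$. By Lemmas A.1 and A.2(i), $M_{\theta_0}/M_{\theta^*}$ is holomorphic there. Under C3, $M_{\theta^*}$ has a zero in the tube, because $\beta(\theta^*,F_0)<1$. In both cases we contradict Lemma A.4.

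Choose $\rho$ so small that $|W(\theta)-W(\theta_0)|\le c'/2$ and $\|G-G_0\|_{B'}\le c'/2$ on $\mathcal N_\rho$. By (14), the probability that $\hat\theta_n$ satisfies the first alternative in (15) tends to zero.

For the second alternative, note that $B'\subset b'\Omega$ for some $b'\in[1/2,1)$. Step 1 and (14) give

$$\inf_{F'}\|P_{\hat\theta_n}*F'-G_0\|_{B'}\le c'/2+O_p(n^{b'-1}\log n),$$

so its probability also tends to zero. Hence the event in Step 3 has probability tending to one. □

## APPENDIX C. LOWER BOUND PROOF

*Proof of Theorem 3.3.* We use Le Cam's two-point bound. If two parameters are at distance $2r$, and the laws of the sample are at total variation distance $\Delta$, then every estimator has error at least $r$ with probability at least $(1-\Delta)/2$ under one of them.

(i) Keep $F_0$ and the locations fixed, and move the weight vector by $2c/\sqrt n$. The likelihood ratio of one observation is uniformly $1+O(c/\sqrt n)$. The chi-square divergence of the samples is therefore $O(c^2)$, and $\Delta\le1/2$ for small $c$.

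(ii) Choose $b<b_1<\min(\beta,1)$ and $\eta>0$ such that $b_2=b_1/(1+\eta)>b$. Let $f$ be the density of $F_0$. As in the proof of Lemma A.5, $b_1<1$ implies $\int e^{b_1h}f<\infty$. By (5), the values of $f$ on any unit ball are comparable, with a uniform constant. These two facts give the upper bound in

$$c\,e^{-(1+\eta)h(x)}\le f(x)\le Ce^{-b_1h(x)}. \tag{16}$$

The lower bound is (5) with $y=x$.

Apply Lemma A.5 with exponent $b_1$ and $\epsilon=n^{b-1}$, and put $g_n=\epsilon U_\epsilon*f$. Then

$$P_{\theta_\epsilon}*(f+g_n)=P_{\theta_0}*f,\qquad\int g_n=0 .$$

The subadditivity of $h$, (10) and (16) give

$$|g_n|\le C\epsilon\,e^{-b_1h},\qquad\int e^{b_1h}|g_n|\le C\epsilon .$$

The function $f+g_n$ may be negative far in the tail. We therefore keep $g_n$ only on $K_n=\{x:(1+\eta)h(x)\le\log n\}$. We have

$$\sup_{K_n}\frac{|g_n|}{f}\le Cn^{b-b_2}\to0,\qquad\int_{K_n^c}|g_n|\le Cn^{-1+b-b_2}=o(n^{-1}).$$

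For large $n$, the function $f+g_n1_{K_n}$ is thus positive and has integral $1+o(n^{-1})$. Let $F_n$ be the distribution obtained by normalizing it.

Then $(\theta_\epsilon,F_n)\in\mathcal N_\rho$ for large $n$, and $P_{\theta_\epsilon}*F_n$ is within $o(n^{-1})$ of $G_0$ in total variation. So $\Delta\to0$ for samples of size $n$, while $\|\theta_\epsilon-\theta_0\|=n^{b-1}$. □

## APPENDIX D. ASYMPTOTIC NORMALITY PROOF

*Proof of Theorem 3.4.* By Cauchy's theorem, $\Lambda_\theta\Psi=0$ whenever $\Psi/M_\theta$ is holomorphic on $\mathcal T(B^\circ)$. The converse also holds. If $\Lambda_\theta\Psi=0$, then $\Psi/M_\theta$ has no pole on any enumerated disc whose boundary avoids the zeros of $M_\theta$, since all its contour moments vanish.

Given $z_0$, choose a rational $y$ such that the disc $\{z_0+\zeta y:|\zeta|\le1\}$ lies in the tube and its boundary avoids those zeros. The maximum principle on parallel discs gives $|\Psi|\le C|M_\theta|$ at all rational points near $z_0$. By continuity this holds in a neighborhood of $z_0$, so the singularities of the quotient are removable. Lemma A.2(ii) now shows that $J$ is injective.

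As a function on $\Gamma_k$, the ratio $\omega_k(\theta)/M_\theta$ is bounded by $\min_{\Gamma_k}|M_\theta|$. It is therefore continuous in $\theta$ in the supremum norm, including where $\omega_k$ vanishes. It is also bounded uniformly in $k$ for $\theta$ near $\theta_0$. By the choice of $c_k$, the map $\theta\mapsto\Lambda_\theta$ is continuous in operator norm.

Let $Y_n=\sqrt n(M_{G_n}-M_{G_0})$. Since $2B\subset\Omega$, we have $E\kappa_B(X,X)<\infty$, and so $\|Y_n\|_B=O_p(1)$. The map $\theta\mapsto M_\theta M_{F_0}$ is differentiable into $\mathcal H_B$, because its second derivatives are $O(1+\|t\|^2)$ on the tube.

Write $\theta=\theta_0+v/\sqrt n$. Using $\Lambda_\theta(M_\theta M_{F_0})=0$, we obtain

$$\begin{aligned}\sqrt n\,\Lambda_\theta M_{G_n}&=\Lambda_\theta Y_n+\sqrt n\,\Lambda_\theta\{(M_{\theta_0}-M_\theta)M_{F_0}\}\\&=\Lambda_{\theta_0}Y_n-Jv+o_p(1+\|v\|),\end{aligned}\tag{17}$$

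uniformly for $\|\theta-\theta_0\|\le2n^{-1/4}$.

Put $v_n=\sqrt n(\check\theta_n-\theta_0)$ and $v_n^*=(J^*J)^{-1}J^*\Lambda_{\theta_0}Y_n=O_p(1)$. By Theorem 3.2, with probability tending to one, (17) applies on the whole ball over which $\check\theta_n$ is defined, and that ball contains $\theta_0+v_n^*/\sqrt n$. Hence

$$\|\Lambda_{\theta_0}Y_n-Jv_n\|\le\|\Lambda_{\theta_0}Y_n-Jv_n^*\|+o_p(1+\|v_n\|).$$

Since $J$ is injective on a finite-dimensional space, $v_n=O_p(1)$. The residual $\Lambda_{\theta_0}Y_n-Jv_n^*$ is orthogonal to the range of $J$, so Pythagoras' theorem gives $v_n-v_n^*=o_p(1)$.

Finally, $\Lambda_{\theta_0}M_{G_0}=0$, and so $v_n^*=n^{-1/2}\sum_i\psi(X_i)$. The summands have mean zero and finite variance, and the central limit theorem applies. □
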